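# The Price of Replanning with Regular Multicosts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast an optimal plan can be recomputed after one edge weight changes, when weights lie in a lexicographic product of $k$ regular cost monoids. On graphs of bounded treewidth with $m$ edges, logarithmic time is known to suffice for $k=1$. For every fixed $k\ge 2$, we prove that a planner that reports the optimal cost, and obtains new costs only through the monoid operations, needs $\Omega(m^{1-1/k}/\log^k m)$ operations per change. The bound uses no complexity hypothesis. It holds on series-parallel graphs, for $k-1$ bottleneck rules followed by one additive rule.

The exponent is exact. We give an algorithm that takes $O(m^{1-1/k}\log m)$ time per change on graphs of bounded treewidth, for every regular multicost with $k$ factors.

## 1 Introduction

A vehicle that follows prioritized rules has to revise its plan whenever its map changes. For a static map, Slutsky, Yershov, Wongpiromsarn, and Frazzoli [15] showed that priorities are cheap. If each of $k$ rules takes values in a regular cost monoid, then $2k$ runs of Dijkstra's algorithm find an optimal path. They name replanning in unknown or dynamic environments as a direction for extending their algorithm. We determine how much such an extension can save on graphs of bounded treewidth, a class that includes roads with a fixed number of lanes.

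Incremental planners such as D* Lite [12] and its multiobjective version [13] reuse earlier searches, but do not guarantee sublinear time per change. Guarantees are available for bounded treewidth. There, updates and queries take logarithmic time for real weights [10] and for semiring weights [4], and hence for any single cost monoid. These algorithms require an isotone operation, which a multicost may lack. On the negative side, dynamic shortest paths have polynomial lower bounds on planar graphs [1] and general graphs [14]. Those bounds rest on hardness hypotheses and use graphs of large treewidth, so they do not isolate the effect of priorities. To our knowledge, neither a polynomial lower bound nor a sublinear algorithm was known for replanning with regular multicosts at bounded treewidth.

We show that the number of factors, a mere multiplier in static planning, enters the exponent in replanning. Fix $k\geq 2$ and consider graphs of bounded treewidth with $m$ edges. Up to polylogarithmic factors, the following bounds are achievable for every regular multicost, and are optimal for $k-1$ bottlenecks followed by a sum.

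| Task | Number of operations |
|---|---|
| Recompute the optimal cost after one change | $m^{1-1/k}$ |
| Serve updates and queries, for a parameter $1\le h\le m/\log^2 m$ | $h^{k-1}$ per update, $m/h$ per query |
| Compute optimal costs from one root to all goals ($k\ge3$) | $m^{2-1/(k-1)}$ |

In particular, the possible gain over rerunning the algorithm of [15] is only about $m^{1/k}$.

Optimality refers to planners that obtain new costs only through the monoid operations, as the algorithm of [15] does. This is essentially the semigroup model of range searching [9]. For $k=2$ we can also allow subtraction. If the last rule is a saturating sum, the first bound holds even for randomized comparison-based planners that report only the next move. We make no claim about algorithms that manipulate the bits of the weights to produce their answers.

Several ingredients are borrowed. Loading a vector by updates and reading a matrix-vector product by queries is a familiar pattern [7]. Parallel edges that get shorter as they become available appear in [14]. Our count of additions follows the rectangle method of Nechiporuk, Mehlhorn, and Pippenger (see [11]). The algorithm uses clustering in the style of [8], and extends the enumeration of bottleneck values (see [5]) to arbitrary regular cost monoids.

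Section 2 states the problem and the model. Section 3 constructs the hard graphs, and Section 4 proves the lower bounds. Section 5 introduces threshold trees, which summarize a subgraph in all contexts. Section 6 uses them to obtain the matching algorithm.

## 2 Replanning Problem on Graphs with Multicost Weights

We first recall the notions of [6, 15].

**Definition 1.** *A **cost monoid** is a monoid $(S,*,\mathbf 1)$ with a total order in which $\mathbf 1$ is least and multiplication on either side is nondecreasing (**isotone**). A **multicost** is a product $S_1\times\dots\times S_k$ of cost monoids, multiplied coordinatewise and ordered lexicographically.*

The main examples of cost monoids are the **sum** $\mathbf R_+=(\mathbb R^{\ge0},+)$ and the **bottleneck** $\mathbf R_{\rm m}=(\mathbb R^{\ge0},\max)$.

Graphs are directed and have no isolated vertices. Paths may repeat vertices. The cost $w(\pi)$ of a path is the product of its edge weights, and $w_i(\pi)$ is its $i$th coordinate. Given a root $v_r$ and a goal $v_g$, the **optimal subgraph** is the union of all root-goal paths of least cost. A cost monoid is **regular** if, in every graph weighted in it, all root-goal paths within the optimal subgraph are optimal. A multicost is regular if its factors are. Bottlenecks and cancellative cost monoids are regular [15, Example 2].

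For a single cost monoid, Dijkstra's algorithm computes the least cost $v.come$ from the root to each vertex $v$, and the least cost $v.go$ from $v$ to the goal [6].

For a regular multicost, Algorithm 2 of [15] sets $\mathcal G_0=\mathcal G$ and lets $\mathcal G_i$ be the optimal subgraph of $\mathcal G_{i-1}$ with respect to $w_i$. By regularity and induction, the root-goal paths of $\mathcal G_i$ are exactly those whose first $i$ coordinates are lexicographically least. The optimal cost is therefore $(c_1,\dots,c_k)$, where $c_i$ is the least $w_i$-cost in $\mathcal G_{i-1}$. Every root-goal path in $\mathcal G_{k-1}$ of $w_k$-cost $c_k$ is optimal.

*Problem 1 (Replanning).* Preprocess a graph weighted in a multicost $S$, and then serve two kinds of requests.

- $\texttt{Update}(e,c)$: set the weight of the edge $e$ to $c\in S$.
- $\texttt{Query}(a,u,v)$, for $a\in S$ and $u\neq v$: report the minimum of $a*w(\pi)$ over paths $\pi$ from $u$ to $v$, or report that there is no path.

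The element $a$ is the cost that the robot has already incurred. In **fixed-endpoint replanning**, the requests come in **steps**, each consisting of one update followed by $\texttt{Query}(\mathbf 1,v_r,v_g)$.

**Definition 2.** *We consider the following planners.*

- *A planner is **algebraic** if every element of a factor $S_i$ that it stores or reports is the unit, a coordinate of a cost already supplied to it, or a product of two elements obtained earlier. Each product counts as one **operation**.*
- *An algebraic planner is **comparison-based** if its decisions depend on the costs only through comparisons between stored elements of the same factor.*
- *A planner has **amortized costs** $(T_u,T_q)$ on a weighted graph if, for some $T_0$, it serves every sequence of $U$ updates and $Q$ queries with at most $T_0+UT_u+QT_q$ operations. The amortized cost per step is defined likewise.*

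*Remark 1.* An algebraic planner may choose its products in any way. It may inspect numerical values and know the future requests, and its preprocessing cost $T_0$ is unrestricted. Our upper bounds, in contrast, are for a deterministic comparison-based planner and count all of its running time. As in [15], a product or a comparison takes constant time.

Throughout, $k\ge2$ and the bound on the treewidth are constants. We write $d=k-1$ and $[h]=\{1,\dots,h\}$. Logarithms are binary.

## 3 Multicost Corridors and Failure of Classical Shortcuts

For a cost monoid, a subgraph with one entrance and one exit can be replaced by a single edge. For a multicost this fails, because the best way through the subgraph depends on costs incurred elsewhere. We exploit this dependence in the multicost
$$M_k=\mathbf R_{\rm m}^{\,d}\times\mathbf R_+,$$
whose last coordinate we call the **length**. The multicost $M_2$ is the clearance-and-length example of [15], written with $\max$ in place of $\min$.

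Fix positive integers $h,r$, sets $A_1,\dots,A_h\subseteq[r]$, and reals $y_1,\dots,y_r\in(1/4,1/2)$. Unspecified coordinates of weights are zero.

- A **bundle of type $i\in[d]$** joins two vertices by $h$ parallel routes. Route $z\in[h]$ has $i$th coordinate $z$ and length $2(h-z)+g_z$, where $g_z\in\{0,1\}$ is its **penalty**. To avoid parallel edges, each route consists of an edge of this weight and an edge of weight $\mathbf 1$.
- **Block $j\in[r]$** consists of two lanes in parallel. The upper lane is an edge $e_j$ of length $y_j$, followed by bundles of types $1,\dots,d$ in which $g_z=0$ exactly when $j\in A_z$. The lower lane is an edge of length $1/2$, followed by bundles of types $1,\dots,d$ with all penalties zero.
- The **corridor** consists of blocks $1,\dots,r$ in series, leading from $v_r$ to $v_g$.

The corridor is acyclic and series-parallel, so its treewidth is two. It has $2r(1+2dh)\le 6dhr$ edges. For $x\in[h]^d$, put
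$$J_x=A_{x_1}\cap\dots\cap A_{x_d}.$$

**Lemma 1 (Optimal Costs in the Corridor).** *For $x\in[h]^d$, the answer to $\texttt{Query}((x,0),v_r,v_g)$ is $(x,\ell_x)$, where*
$$\ell_x=\rho_x+\sum_{j\in J_x}y_j$$
*and $\rho_x$ is a rational number independent of $y_1,\dots,y_r$.*

*Proof.* For $i\le d$, the $i$th coordinate of $(x,0)*w(\pi)$ is at least $x_i$. Equality holds exactly when $\pi$ uses only routes $z\le x_i$ in bundles of type $i$. Taking route $1$ everywhere gives equality for all $i$ at once. An optimal path is thus a shortest path subject to these restrictions.

Route lengths strictly decrease with $z$, so an optimal path takes route $x_i$ in every bundle of type $i$ that it visits. Put $L=\sum_i 2(h-x_i)$. In block $j$ the lower lane then has length $L+1/2$, and the upper lane has length
$$L+y_j+|\{i: j\notin A_{x_i}\}|.$$
The upper lane is strictly shorter if $j\in J_x$ and strictly longer otherwise. The claim follows with $\rho_x=rL+(r-|J_x|)/2$. □

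A graph with $O(hr)$ edges thus encodes $h^d$ sums of $r$ variables. We next choose the sets so that these sums are long and have little in common. Given $m$ and an integer $1\le h\le m/\log^2m$, put
$$r=\lfloor m/(7dh)\rfloor,\qquad t=\lceil\log m\rceil. \tag{1}$$
The corridor then has at most $6m/7$ edges, and $r=\Omega(\log^2m)$.

**Lemma 2.** *For all sufficiently large $m$, the sets $A_1,\dots,A_h$ can be chosen so that*

1. *$|J_x|\ge r/2^k\ge 2t$ for every $x\in[h]^d$;*
2. *each $t$-element subset of $[r]$ is contained in $J_x$ for at most $t^d$ vectors $x$.*

*Proof.* Put each $j$ into each $A_z$ independently with probability $1/2$. Then $|J_x|$ is binomial with mean at least $r/2^d$. By the Chernoff bound, the probability that $|J_x|<r/2^k$ for some $x$ is at most $m^d\exp(-r/2^{d+3})$, which tends to zero. The inequality $r/2^k\ge2t$ holds for large $m$.

The probability that some $t$ of the sets $A_z$ have $t$ common elements is at most
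$$\binom ht\binom rt2^{-t^2}\le\frac{(hr/2^t)^t}{(t!)^2}\le\frac14 .$$
Choose sets for which neither event occurs. A $t$-element set then lies in $A_z$ for fewer than $t$ values of $z$. It lies in $J_x$ only if every coordinate of $x$ is one of these values. □

*Remark 2.* Vertices of large degree are not essential. A bundle can be replaced by a ladder whose directed rails have weight $\mathbf 1$ and whose rungs are the routes. The corridor then becomes a weighted subgraph of a square grid with four rows and $O(m)$ cells.

## 4 Lower Bounds for Replanning

In this section $m$ is sufficiently large and $r,t$ are given by (1). Unless stated otherwise, the sets $A_z$ are those of Lemma 2. Fix an infinite set $Y\subseteq(1/4,1/2)$ such that $Y\cup\{1\}$ is linearly independent over $\mathbb Q$.

**Lemma 3 (Counting Additions).** *Let $y_1,\dots,y_r\in Y$ be distinct and let $X\subseteq[h]^d$. Suppose a sequence of additions, starting from elements of $Y\cup\mathbb Q$, produces a number in $\mathbb Q+\sum_{j\in J_x}y_j$ for every $x\in X$. Then at least*
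$$\frac{|X|\,r}{2^{k+1}t^k}$$
*of the additions have a result that involves one of $y_1,\dots,y_r$.*

*Proof.* Every number produced is uniquely a rational plus a nonnegative integer combination of elements of $Y$. Its *support* is the set of $j$ for which $y_j$ has a positive coefficient. The support of a sum is the union of the supports of the summands. Call an addition *large* if the support of its result has at least $t$ elements.

Fix $x\in X$ and unfold the computation of the corresponding number into a binary tree. All supports in this tree lie in $J_x$. The coefficients at the root are at most one, so two nodes have disjoint supports unless one is an ancestor of the other. In particular, no large addition occurs twice in the tree.

The root is large and the leaves are not. The large nodes form a subtree containing the root. If there are $L$ of them, they have $L+1$ children that are not large, and the supports of these children cover $J_x$. By Lemma 2(1),
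$$L\ge\frac{|J_x|}{t}-1\ge\frac{|J_x|}{2t}\ge\frac{r}{2^{k+1}t}.$$
By Lemma 2(2), a large addition occurs in the trees of at most $t^d$ vectors $x$. Summing over $X$ and dividing by $t^d$ gives the bound. □

**Theorem 1.** *For every $k\ge2$ there is $c>0$ such that the following hold for the multicost $M_k$ and all sufficiently large $m$.*

1. *For every integer $1\le h\le m/\log^2m$, there is a series-parallel graph with at most $m$ edges on which the amortized costs of every algebraic planner satisfy*
$$T_u\ge \frac{c\,h^{k-1}}{\log^km}\qquad\text{or}\qquad T_q\ge\frac{c\,m}{h\log^km}.$$
2. *There is a series-parallel graph with at most $m$ edges on which every algebraic planner for fixed-endpoint replanning has amortized cost at least $c\,m^{1-1/k}/\log^km$ per step.*
3. *If $k\ge3$, there is a graph of treewidth two with at most $m$ edges on which an algebraic planner needs at least $c\,m^{2-1/(k-1)}/\log^km$ operations, preprocessing included, to report the optimal costs from the root to all vertices.*

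*Proof.* (1) We use the corridor and issue requests in **rounds**. A round first updates the lengths of $e_1,\dots,e_r$ to distinct elements of $Y$ that have not been used before. It then asks all $h^d$ queries of Lemma 1.

Every length supplied to the planner lies in $Y\cup\mathbb Q$, so Lemma 3 applies with $X=[h]^d$. The additions it counts involve the new lengths, and therefore take place during the round. Letting the number of rounds tend to infinity eliminates $T_0$ and gives
$$r\,T_u+h^d\,T_q\ge\frac{h^dr}{2^{k+1}t^k}. \tag{2}$$
One of the two terms on the left is at least half of the right-hand side. Since $r=\Theta(m/h)$, the claim follows.

(2) Take $h=\lfloor m^{1/k}\rfloor$, so that both $r$ and $h^d$ are $\Theta(m^{1-1/k})$. Join a new root to $v_r$ by an edge $e_0$. In each round, replace the query for $x$ by a step that gives $e_0$ the weight $(x,0)$. The answer is again $(x,\ell_x)$. A round has $r+h^d$ steps and costs at least the right-hand side of (2).

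(3) Take $h=\lfloor(m/7)^{1/d}\rfloor$, which is admissible because $d\ge2$, and take distinct $y_j\in Y$. For every $x\in[h]^d$, join $v_g$ to a new vertex by an edge of weight $(x,0)$. Since $M_k$ is commutative, the optimal cost of reaching that vertex is $(x,\ell_x)$. Now apply Lemma 3, noting that $h^dr=\Theta(m^{2-1/d})$. □

A robot may only need its next move. We show that this can be equally hard. Let $\mathbf R_{\rm sat}$ be the interval $[0,1]$ with the saturating sum $a*b=\min(a+b,1)$. It is regular: if the optimal cost is $1$, all paths are optimal, and otherwise the optimal subgraph is the same as for $\mathbf R_+$.

**Proposition 1.** *For the multicost $\mathbf R_{\rm m}^{\,d}\times\mathbf R_{\rm sat}$, the bound $\Omega(m^{1-1/k}/\log^k m)$ of Theorem 1(2) holds for comparison-based planners that report only the first edge of an optimal path. It also holds for the expected cost of randomized such planners that err with probability at most $1/3$ at each step.*

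*Proof.* After rescaling, we may assume that sums saturate at $C=r(2dh+1)+2$. Then $\ell_x\le C-2$ always. Take the graph of Theorem 1(2), and add a bypass edge $e_*$ from the new root to the goal. Both $e_0$ and $e_*$ start with weight $\mathbf 1$. Rounds are as before, except that each $x$ now receives two steps. All nonzero lengths that we supply will exceed $1/4$.

The first step gives $e_0$ the weight $(x,b)$, where $b$ is a rational number such that
$$s=b+\ell_x\in(C-1/4,\,C).$$
Let $N$ be the submonoid generated by $C$ and all lengths supplied so far. It is finite and contains $s$. Choose rationals $\beta^-,\beta^+$ with
$$C-1/4<\beta^-<s<\beta^+<C,\qquad [\beta^-,\beta^+]\cap N=\{s\}.$$
The second step gives $e_*$ the weight $(x,\beta^-)$ or $(x,\beta^+)$, according to a fair coin. The correct first edge is $e_*$ in the former case and $e_0$ in the latter.

Adding $\beta^\pm$ to itself, or to a nonzero element of $N$, gives $C$. Hence exchanging $\beta^-$ and $\beta^+$ preserves all products, and all comparisons that do not involve $s$.

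Fix the history and the planner's coins, and compare the two possible runs of the second step. They agree as long as the planner has not formed $s$. If it answers without having formed $s$, it gives the same answer in both runs, and so errs with probability $1/2$. It must therefore have formed $s$ with probability at least $1/3$.

Let $X$ be the set of $x$ for which this happens in a given round. Its expected size is at least $h^d/3$. Since $s<C$, no addition used to obtain $s$ saturates. All supplied lengths lie in $Y\cup\mathbb Q$, so Lemma 3 applies to $X$. A round of $r+2h^d$ steps thus has expected cost $\Omega(h^dr/t^k)$. □

Two further variations are short. The first uses Lupanov's counting argument (see [11]).

**Proposition 2.** *For $k=2$, parts (1) and (2) of Theorem 1 hold even if the planner may also subtract lengths at unit cost, and with $\log m$ in place of $\log^2m$.*

*Proof.* Now $J_x=A_x$, and we choose these sets differently. Fix a round, and apply to all lengths a $\mathbb Q$-linear map that fixes the current $y_1,\dots,y_r$ and annihilates $1$ and the rest of $Y$. The operations of the round become a program of additions and subtractions that computes the $h$ forms $\sum_{j\in A_x}y_j$ from $0,y_1,\dots,y_r$.

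For $L\le m$, programs of at most $L$ operations compute at most $(18m^2)^L(3m)^h$ tuples of $h$ forms. If $L<hr/(6\log m)$ and $m$ is large, this number is less than $2^{hr}$, because $r=\Omega(\log^2m)$. Some choice of $A_1,\dots,A_h$ therefore forces at least $hr/(6\log m)$ operations in every round. This replaces the right-hand side of (2). □

The second variation removes the logarithms by counting subwords, as in grammar compression [3]. Let $\mathbf W$ be the monoid of finite words over $\{0,1,2,\dots\}$, ordered by length and then lexicographically. It is a cancellative cost monoid, hence regular.

**Proposition 3.** *For the multicost $\mathbf R_{\rm m}^{\,d}\times\mathbf W$, parts (1) and (2) of Theorem 1 hold without the logarithmic factors.*

*Proof.* Keep only the upper lanes of the corridor. In the last coordinate, give route $z$ the single letter $h-z$. In each round, give each $e_j$ its own new letter $y_j\ge h$. The query for $x$ has the empty word as its last coordinate.

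All root-goal paths have words of equal length, so the optimal path again takes route $x_i$ in bundles of type $i$. Its word contains, for each $j$, the subword with letters $y_j,h-x_1,\dots,h-x_d$.

These $rh^d$ subwords are distinct, and none occurs in a word held before the round. Their occurrences cannot overlap, since each has a new letter in its first position and nowhere else. A concatenation therefore creates at most one of them. So each round takes at least $rh^d$ operations. □

## 5 Threshold Trees

From now on, $S_1\times\dots\times S_k$ is an arbitrary regular multicost. It need not be commutative, and graphs may have cycles. In the corridor, the outside world influenced a block through $k-1$ thresholds. We show that this is always the case, provided the thresholds are applied to the cost of the best path through an edge.

**Definition 3.** *Let $H$ be a weighted graph containing a path from $p$ to $q\ne p$. The **threshold tree** $\mathcal T(H,p,q)$ has levels $1,\dots,k$. Its nodes are labeled by subgraphs of $H$, and its root is labeled by $H$. For a node $F$ at level $i$:*

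- *$\mu_F$ is the least $w_i$-cost of a path from $p$ to $q$ in $F$;*
- *$\lambda_F(e)$ is the least $w_i$-cost of such a path through the edge $e$, defined only if one exists;*
- *if $i<k$, then for each value $\theta$ of $\lambda_F$ the node has a child with **key** $\theta$, labeled by $F_\theta=\{e\in F:\lambda_F(e)\le\theta\}$.*

The least key is $\mu_F$, so every child contains a path from $p$ to $q$. At each node we store $\mu_F$ and the sorted array of its children. At level $k$ we also store the first edge of a path attaining $\mu_F$. The subgraphs themselves are not stored.

We will need threshold trees for a hierarchy of subgraphs with small boundaries. Let $\mathcal G$ have $m$ edges and bounded treewidth, ignoring directions. A tree decomposition $\mathcal D$ of bounded width can be found in linear time [2]. By duplicating nodes, we may assume that $\mathcal D$ has at least two and at most $O(m)$ nodes, all of degree at most three. We may also assume that every edge of $\mathcal G$ is assigned to its own node, whose bag contains both ends of the edge.

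A **piece** is either a single node of $\mathcal D$, or a connected set of nodes that at most two tree edges leave. Let $\mathcal G[P]$ be the graph of the edges assigned to a piece $P$. The **boundary** $\partial P$ is the union of the bags of those nodes of $P$ that have a neighbor outside $P$. It has bounded size. The bags containing a given vertex form a subtree, which gives the following property.

**(B)** Suppose a vertex lies in a bag of a piece $P$. If it also lies in a bag outside $P$, or in the boundary of a piece containing $P$, then it lies in $\partial P$.

The next lemma is standard.

**Lemma 4.** *A piece $P$ with $|P|\ge2$ can be partitioned, in linear time, into at most seven pieces of size at most $|P|/2$.*

*Proof.* Let $c$ be a centroid of $P$. If two tree edges leave $P$, let $c'$ be the median of $c$ and their two ends in $P$. Otherwise let $c'=c$. Take $\{c\}$, $\{c'\}$, and the at most five components of $P\setminus\{c,c'\}$. The size bound follows from the choice of $c$.

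A component of $P\setminus\{c'\}$ is left by one edge to $c'$ and by at most one of the original leaving edges. If $c\neq c'$, the component containing $c$ is left by none of the original ones. Removing $c$ splits it into parts, each left by one edge to $c$ and at most one edge to $c'$. So all parts are pieces. □

Applying Lemma 4 recursively to $\mathcal D$ gives a hierarchy of depth $O(\log m)$. Below, all pieces belong to this hierarchy.

**Lemma 5 (Building a Threshold Tree).** *Let $P$ be a piece with $n$ nodes, and let $p,q\in\partial P$ be distinct. In time $O(n^{k-1}\log 2n)$ one can build $\mathcal T(\mathcal G[P],p,q)$, or find that $\mathcal G[P]$ has no path from $p$ to $q$.*

*Proof.* The graph $\mathcal G[P]$ has at most $n$ edges, so levels $1,\dots,k-1$ contain $O(n^{k-2})$ nodes. At each such node we list the subgraph $F$, run Dijkstra's algorithm forward and backward, and sort the edges by $\lambda_F$. This takes $O(n\log2n)$ time.

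It remains to handle all children of a node $F$ at level $k-1$ within the same time. They are nested. We insert the edges of $F$ in order of $\lambda_F$ and maintain least $w_k$-costs by the usual method for a single cost monoid [4, 10], which we recall.

For each piece $P'\subseteq P$, keep a table of least $w_k$-costs between vertices of $\partial P'$, using only the inserted edges of $\mathcal G[P']$. With each entry for distinct vertices, keep the first edge of a path attaining it. The tables are initialized in time $O(n)$.

Cut a path between vertices of $\partial P'$ into maximal subpaths that each lie within one child of $P'$. By (B), the ends of each subpath lie in the boundary of that child. Since $S_k$ is isotone, the table of $P'$ can therefore be computed from its children's tables by Dijkstra's algorithm on a graph of bounded size.

An insertion changes $O(\log2n)$ tables. Once all edges with $\lambda_F(e)\le\theta$ have been inserted, the table of $P$ holds the data for $F_\theta$. □

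## 6 Iterated Algorithm for Regular Multicost Replanning

Fix an integer $1\le h\le m$. For each piece $P$ with $|P|\le h$, we store the threshold trees of all ordered pairs of distinct vertices of $\partial P$ that are joined by a path in $\mathcal G[P]$. An update rebuilds the trees of those pieces that contain the updated edge.

For $\texttt{Query}(a,u,v)$, mark one node of $\mathcal D$ whose bag contains $u$ and one whose bag contains $v$. Start with the single piece $\mathcal D$. Repeatedly replace a piece by its children if it is not a singleton and either has more than $h$ nodes or contains a marked node. Let $\mathcal C$ be the resulting partition.

The **skeleton** is a multigraph on the vertices of $\bigcup_{P\in\mathcal C}\partial P$. It has an arc from $p$ to $q$ for every stored tree $\mathcal T(\mathcal G[P],p,q)$ with $P\in\mathcal C$. We add a new root, joined to $u$ by an initial edge of weight $a$, and take $v$ as the goal. The word "arc" never refers to the initial edge.

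**Algorithm 1:** `SkeletonQuery`

**Data:** The skeleton of a query $(a,u,v)$ and its threshold trees.
**Result:** The optimal cost and the first edge of an optimal path.

```
 1  if v is unreachable in the skeleton then return "no path";
 2  for each arc α do set F(α) = root of the threshold tree of α;
 3  for i = 1, ..., k do
 4  |  give the initial edge weight a_i, and each arc α weight μ_F(α);
 5  |  compute come and go by Dijkstra's algorithm in S_i;
 6  |  set c_i = v.come;
 7  |  if i < k then
 8  |  |  for each arc α, leading from p to q, do
 9  |  |  |  find the largest key θ of a child of F(α)
    |  |  |     such that p.come * θ * q.go = c_i;
10  |  |  |  if there is none then delete α;
11  |  |  |  else set F(α) = the child with key θ;
12  let α be the first arc of an optimal skeleton path for i = k;
13  return (c_1, ..., c_k) and the edge stored at F(α);
```

If $p.come$ or $q.go$ is undefined, line 9 finds no key.

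**Theorem 2.** *Fix $k\ge2$ and a bound on the treewidth. For every regular multicost with $k$ factors and every integer $1\le h\le m$, Problem 1 has a deterministic comparison-based planner with*

- *preprocessing time $O(mh^{k-2}\log^2m)$,*
- *worst-case update time $O(h^{k-1}\log m)$,*
- *worst-case query time $O((m/h)\log m+\log^2m)$.*

*Each query also returns the first edge of an optimal path.*

*Proof.* We show that Algorithm 1 simulates the iterated algorithm of [15] on an auxiliary graph $\mathcal G^*$, which is never constructed. To define $\mathcal G^*$, replace each skeleton arc, with tree $\mathcal T(\mathcal G[P],p,q)$, by a private copy of $\mathcal G[P]$. Join $p$ to its copy by an entry edge, and join the copy of $q$ to $q$ by an exit edge. Both edges have weight $\mathbf 1$.

Every root-goal path of $\mathcal G^*$ projects to a path $\pi$ from $u$ to $v$ in $\mathcal G$, and has cost $a*w(\pi)$. Conversely, cut a simple path from $u$ to $v$ into maximal subpaths within pieces of $\mathcal C$. The marked nodes are singletons of $\mathcal C$, so by (B) each subpath joins two distinct boundary vertices of its piece. Hence the path lifts to $\mathcal G^*$. Deleting a cycle increases no coordinate of $a*w(\pi)$, so some optimal path is simple. Thus the optimal cost in $\mathcal G^*$ answers the query, and optimal paths of $\mathcal G^*$ project to optimal paths.

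Let $\mathcal G^*_0,\mathcal G^*_1,\dots$ be the successive optimal subgraphs defined in Section 2. We claim the following invariant.

> At the start of iteration $i$, the graph $\mathcal G^*_{i-1}$ consists of the initial edge and, for each remaining arc $\alpha$, its entry edge, its exit edge, and the copy of $F(\alpha)$.

This holds for $i=1$. Assume it holds for $i$. A copy can be entered and left only through its entry and exit edges, and the least $w_i$-cost of crossing it is $\mu_{F(\alpha)}$. By isotonicity, line 5 computes the true values of $come$ and $go$ in $\mathcal G^*_{i-1}$ at all skeleton vertices. In particular, $c_i$ is the least $w_i$-cost in $\mathcal G^*_{i-1}$.

Let $i<k$, and consider an arc $\alpha$ from $p$ to $q$ with $F=F(\alpha)$. If $p.come$ or $q.go$ is undefined, no root-goal path meets the copy, and the arc is rightly deleted. Otherwise put
$$\varphi(\theta)=p.come*\theta*q.go .$$
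The least cost of a root-goal path through the entry edge, or through the exit edge, is $\varphi(\mu_F)\ge c_i$. An edge $e$ of the copy lies on a root-goal path exactly when $\lambda_F(e)$ is defined, and the least cost of such a path is $\varphi(\lambda_F(e))$.

The function $\varphi$ is nondecreasing, and $\mu_F$ is the least key. If $\varphi(\mu_F)>c_i$, none of these edges belongs to $\mathcal G_i^*$, and line 10 deletes the arc. Otherwise the keys with $\varphi(\theta)=c_i$ form a nonempty initial segment. If $\theta$ is the largest of them, the edges that belong to $\mathcal G^*_i$ are the entry edge, the exit edge, and the copy of $F_\theta$. This proves the invariant for $i+1$. It also shows that line 9 can be done by binary search.

By regularity, $(c_1,\dots,c_k)$ is the optimal cost. Expand each arc of the path in line 12 into a path that attains $\mu_{F(\alpha)}$ and begins with the stored edge. The result lies in $\mathcal G^*_{k-1}$ and has $w_k$-cost $c_k$, so it is optimal. This proves correctness.

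We turn to the running time. For each $j\geq 0$, the pieces with sizes in $(2^jh,2^{j+1}h]$ are pairwise disjoint, since a child has at most half the size of its parent. So $O(m/h)$ pieces have more than $h$ nodes. Only $O(\log m)$ pieces contain a marked node. The skeleton therefore has size $O(m/h+\log m)$, and a query spends $O(\log m)$ time per vertex and arc.

The pieces containing an updated edge form a chain of geometrically decreasing sizes. By Lemma 5, rebuilding those of size at most $h$ takes $O(h^{k-1}\log m)$ time.

Finally, the pieces at any one depth of the hierarchy are disjoint. Building their stored trees takes $O(mh^{k-2}\log m)$ time, and there are $O(\log m)$ depths. □

Theorem 2 matches Theorem 1(1) up to polylogarithmic factors. With $h=\lfloor m^{1/k}\rfloor$ it gives $O(m^{1-1/k}\log m)$ time per step. This matches Theorem 1(2), and is within a single logarithm of Proposition 3. With $h=\lfloor m^{1/(k-1)}\rfloor$, preprocessing and one query per goal take $O(m^{2-1/(k-1)}\log^2m)$ time in total, which matches Theorem 1(3).

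We can also determine the exponent for every hierarchy of sums and bottlenecks whose last rule is additive.

**Corollary 1.** *Let $S$ be a fixed product of copies of $\mathbf R_+$ and $\mathbf R_{\rm m}$ that ends with $\mathbf R_+$ and has $b\ge1$ bottleneck factors. Fix a treewidth bound of at least two. For algebraic planners, fixed-endpoint replanning in $S$ has amortized cost $m^{b/(b+1)}$ per step, up to polylogarithmic factors.*

*Proof.* Group each bottleneck with the run of sums immediately before it, and let the final run of sums form one more group. In each group all factors except possibly the last are cancellative, so the group is a cost monoid [15, Section 2]. It is regular, because lexicographic products preserve regularity [15, Lemma 4]. Thus Theorem 2 applies with $k=b+1$.

For the lower bound, set every additive coordinate except the last to zero and apply Theorem 1(2). □

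*Example 1.* Consider a road with a fixed number of lanes, at least four (see Remark 2). If all rules are additive, replanning takes logarithmic time. If one clearance rule is ranked above travel time, an algebraic planner needs about $m^{1/2}$ operations per step. With separate clearance rules for pedestrians, vehicles, and road edges, it needs about $m^{3/4}$. Inserting further additive rules does not change these exponents.

## 7 Summary

We have determined, up to polylogarithmic factors, how far the iterated algorithm for regular multicosts can be made incremental by algebraic planners on graphs of bounded treewidth. With $k$ factors, about $m^{1-1/k}$ operations per change always suffice, and they are necessary for $k-1$ bottlenecks followed by a sum. Both bounds have the same source. The best way through a subgraph is determined by $k-1$ thresholds, and in the corridor these thresholds produce sums that share almost no work.

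Two questions remain open: i) whether subtraction or fast matrix multiplication lowers the exponent when $k\ge3$, and ii) what the exponent is on two-dimensional grids, where our lower bounds apply but our algorithm does not.
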